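# Randomized Communication for Linear-Quadratic Pursuit-Evasion Games: Matching Bounds on the Expected Number of Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear-quadratic pursuit-evasion game in which the pursuer learns the state only by sending requests to a remote sensor. Maity found the least number of requests with which a deterministic schedule secures the continuous-sensing value. We determine how far this number can be reduced when the request times are random and the value is secured in expectation. Consider the games of state dimension $n$ that need at least $N\ge 20n^2$ deterministic requests and have normalized horizon at most $\Theta$. The smallest expected number of requests over this class is of order $N(1+\Theta/N)^{1-2n}$, with constants depending only on $n$. In particular, a pursuer that would need arbitrarily many scheduled requests may secure the value while communicating with arbitrarily small probability. The lower bound covers nonlinear and adaptive pursuers. We also show that randomization cannot lower a hard budget, and we solve Maity's example exactly.

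## I. Introduction

A pursuer that depends on a remote sensor must decide when to ask for a measurement. Maity [1] solved this problem for finite-horizon linear-quadratic games and deterministic schedules. The optimal request times are successive escape times of a Riccati equation. With their number $N_{\min}$, the pursuer does as well as under continuous sensing. With fewer scheduled requests, the evader's payoff is unbounded.

The same paper describes an *evader's dilemma*. A deviation from equilibrium pays if the pursuer stays blind for long enough, and it loses if a request interrupts it. A deterministic schedule makes no use of this dilemma, because an evader that knows the schedule takes no risk. In this paper we ask how much communication the dilemma can save.

Related work gives reasons to expect a small saving. The escape-time condition goes back to sampled-data $H_\infty$ control [2]. Uniform sampling is $H_\infty$ optimal among sampling patterns of a given density [3], [4]. In discrete time, and under a regularity assumption, event triggering cannot improve both the gain and the worst-case rate of periodic sampling [5]. Control with random sampling intervals of a given law is studied in [6]. Randomized sensing policies for a stochastic game are derived in [7], with the opponent held at its full-information strategy. Deterrence by random checks is also the theme of inspection games [8]. To our knowledge, none of this work bounds the saving against an evader that best responds to the random schedule.

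Let $T$ be the horizon, and let $L$ be the inverse time scale defined in (3) below. We work in the model of [1], with the payoff taken in expectation, and prove the following.

1. For every $n$ and $T\ge N$, there is a game of dimension $n$ with $N_{\min}\ge N$ in which Poisson requests secure the value using $O_n(N^{2n}/T^{2n-1})$ requests on average. Its matrices are bounded in terms of $n$ alone (Theorem 1).
2. In every game with $N_{\min}\ge N\ge20n^2$, every pursuer with a finite worst-case payoff makes at least $c_nN(1+LT/N)^{1-2n}$ requests on average (Theorem 2). This order is optimal for all values of $LT$ (Corollary 2).
3. Without a running state cost, at least $\frac12\lfloor N_{\min}/(2n)\rfloor$ requests are needed on average (Theorem 3).
4. In the example of [1], where $N_{\min}=1$, the optimal expected number of requests is $1-2^{-2-\sqrt2}\approx0.906$ (Theorem 4).

Thus, with time measured in units of $1/L$ and $N_{\min}\ge20n^2$, randomization can turn a request rate $r\le1$ into a rate of order $r^{2n}$, and no lower. The lower bound is the main difficulty. It must hold although the Riccati solution varies with time, and without any stability, detectability, or evader-controllability assumption.

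Section II states the model, and Section III reviews deterministic schedules. Section IV contains the results and their proofs. Section V concludes.

## II. Problem Formulation

The state $x(t)\in\mathbb R^n$ and the payoff are given by

$$\dot x=Ax+Bu_p+Cu_e,\qquad x(0)=x_0,\tag{1}$$

$$\bar J=\int_0^T\big(\|x\|_Q^2+\|u_p\|^2-\|u_e\|^2\big)\,dt+\|x(T)\|_{Q_f}^2 ,\tag{2}$$

where $Q,Q_f\succeq0$ and both players know $x_0$. The control weights of [1] have been absorbed into $B$ and $C$. The pursuer minimizes $J=\mathbb E\bar J$, and the evader maximizes it. We keep the standing assumption of [1].

**Assumption 1.** $BB^\top\succ CC^\top$.

With $\|\cdot\|$ denoting the spectral norm, set

$$L=\|A\|+\|C\|\,\|Q\|^{1/2}.\tag{3}$$

We call $LT$ the *normalized horizon*. It does not depend on the unit of time.

The pursuer has a private random seed. At $t_0=0$, and at each request time $t_i$, it chooses the next time $t_{i+1}\in(t_i,T]$ and a square-integrable input on $[t_i,t_{i+1})$. Both are arbitrary measurable functions of the seed and of $(t_j,x(t_j))_{j\le i}$. The choice $t_{i+1}=T$ means that no further request is made. The number $\nu$ of requests in $(0,T)$ must be finite in every play.

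As in [1], the evader observes the state continuously and observes each request when it occurs. It may use an independent seed of its own. It knows the pursuer's strategy, but not the pursuer's seed.

## III. Continuous Sensing and Deterministic Schedules

Under Assumption 1, the equation

$$\dot P+A^\top P+PA+Q+P(CC^\top-BB^\top)P=0,\qquad P(T)=Q_f,\tag{4}$$

is the Riccati equation of a linear-quadratic regulator, so it has a solution $P\succeq0$ on $[0,T]$. Put

$$V=\|x_0\|^2_{P(0)},\qquad z=u_p+B^\top Px,\qquad w=u_e-C^\top Px .$$

Completing squares gives

$$\bar J=V+\int_0^T\big(\|z\|^2-\|w\|^2\big)\,dt.\tag{5}$$

We describe the evader by its *deviation* $w$. Any causal strategy with a well-defined play and $\mathbb E\int_0^T\|w\|^2dt<\infty$ is allowed. The choice $w=0$ guarantees $J\ge V$.

A pursuer strategy is *secure* if $J\le V$ against every evader. It is *bounded* if the supremum of $J$ over evaders is finite. The quantity of interest is

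$$\bar N=\inf_{\text{secure pursuers}}\ \sup_{\text{evaders}}\ \mathbb E\nu .$$

The controller used in [1] is

$$u_p=-B^\top P\hat x,\qquad \dot{\hat x}=(A-BB^\top P+CC^\top P)\hat x,\qquad \hat x(t_i)=x(t_i).\tag{6}$$

After a request at time $a$, and until the next one, the error $e=x-\hat x$ satisfies $z=B^\top Pe$ and

$$\dot e=(A+CC^\top P)e+Cw,\qquad e(a)=0.\tag{7}$$

For any $w\in L^2$, with $e$ given by (7), define the evader's *gain*

$$\Gamma_{a,t}(w)=\int_a^t\big(\|B^\top Pe\|^2-\|w\|^2\big)\,ds .$$

The substitution $v=w+C^\top Pe$ is a causal bijection of $L^2$, and it turns (7) into $\dot e=Ae+Cv$. Differentiating $\|e\|_P^2$ and using (4) gives

$$\Gamma_{a,t}(w)=\|e(t)\|_{P(t)}^2-\int_a^t\big(\|v\|^2-\|e\|_Q^2\big)\,ds.\tag{8}$$

Call $[a,b]$ *safe* if $\Gamma_{a,b}(w)\le0$ for all $w$, and *unsafe* otherwise. The gain is nondecreasing once $w$ is switched off, so subintervals of safe intervals are safe. By continuity, an unsafe interval remains unsafe when its endpoints are moved slightly. Also, for a constant $c$ depending on the game,

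$$\int_a^t\|B^\top Pe\|^2ds\le c\,(t-a)^2\int_a^t\|w\|^2ds,\tag{9}$$

so all sufficiently short intervals are safe.

Let $N_{\min}$ be the least number of points that cut $[0,T]$ into safe intervals. This is the number computed from escape times in [1, Theorems 1 and 2]. An escape exactly at the left endpoint is allowed, as it is in the optimal schedule of [1]. Our proofs use only the definition just given.

**Example 1** ([1, Example 1]). Two players with simple motion in the plane contest their terminal distance. Pass to the relative position, double the time variable, and rescale the inputs. The data become

$$A=Q=0,\qquad B=\sqrt2\,I,\qquad C=Q_f=I,\qquad T=2.$$

Then $P(t)=(3-t)^{-1}I$. By (8) and the Cauchy–Schwarz inequality, $[a,b]$ is safe exactly when $b-a\le3-b$. Hence $N_{\min}=1$, and the request can be placed anywhere in $[1,3/2]$. $\triangle$

Three questions arise. Can randomization lower the largest number of requests that may be needed? Can it lower the expected number? If so, by how much?

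## IV. Game under Randomized Communication

### A. Deterring the Evader

The first two lemmas express the dilemma as an inequality. A deviation that is stopped by the next request must have a nonpositive expected gain.

**Lemma 1.** Suppose that the request times depend only on the pursuer's seed. Suppose also that, for every $i$ and every history with $t_i<T$,

$$\mathbb E\big[\Gamma_{t_i,t_{i+1}}(w)\mid t_1,\dots,t_i\big]\le0\quad\text{for all deterministic }w\in L^2 .$$

Then these requests, together with the controller (6), form a secure strategy.

*Proof:* Condition on the evader's seed and on $t_1,\dots,t_i$. Until the next request, the evader's deviation is then a fixed function of time. The hypothesis gives

$$\mathbb E\int_{t_i}^{t_{i+1}}\|z\|^2dt\le\mathbb E\int_{t_i}^{t_{i+1}}\|w\|^2dt .$$

If that function is only locally square-integrable, truncate it in time and use monotone convergence. Summing over $i$ and applying (5) proves the lemma. $\blacksquare$

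In particular, $\bar N\le N_{\min}$. The converse applies to every controller. **In Lemma 2 and in all lower bounds, probabilities refer to play against $w=0$.**

**Lemma 2.** Fix a bounded pursuer strategy. Let $a\le b$ be fixed times, or let $a=t_1$ and $b=T$. Let $\tau$ be the first request in $(a,b)$, with $\tau=b$ if there is none. Let $w$ depend only on the request times in $[0,a]$ and have uniformly bounded $L^2$ norm. Then

$$\mathbb E\,\Gamma_{a,\tau}(w)\le0 .$$

*Proof:* Let $z^0$ be the signal $z$ against the evader that never deviates. Consider the evader that deviates by $\alpha w$ on $(a,\tau)$ and nowhere else. The pursuer receives no measurement during this deviation. So, for each seed, the times $a,\tau$ and its input before $\tau$ are unchanged. Therefore $z=z^0+\alpha B^\top Pe$ on $(a,\tau)$.

Average (5) over the two evaders $\pm\alpha$. The cross terms cancel, which gives

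$$\sup J\ge V+\alpha^2\,\mathbb E\,\Gamma_{a,\tau}(w).$$

Now let $\alpha\to\infty$. $\blacksquare$

**Lemma 3.** If $N_{\min}\ge N$, then $[0,T]$ contains $N$ unsafe intervals with disjoint interiors.

*Proof:* Let $g_0=0$, and let $g_i$ be the largest $t\le T$ for which $[g_{i-1},t]$ is safe. Then $g_N<T$, since otherwise $N-1$ points would suffice.

Put $s_N=T$ and work backwards. Whenever $s_i>g_i$, the interval $[g_{i-1},s_i]$ is unsafe. Hence $[s_{i-1},s_i]$ is unsafe for some $s_{i-1}\in(g_{i-1},s_i)$. This produces $N$ intervals. $\blacksquare$

This answers the first question.

**Corollary 1.** Every bounded strategy satisfies $\mathbb P(\nu\ge N_{\min})>0$.

*Proof:* Order the $N_{\min}$ intervals of Lemma 3 in time. Let $E_i$ be the event that each of the first $i$ has a request in its interior. Suppose that $\mathbb P(E_i)>0=\mathbb P(E_{i+1})$, and take $w$ with positive gain on interval $i+1$. The deviation $\mathbf 1_{E_i}w$ contradicts Lemma 2. Since $\mathbb P(E_0)=1$, the claim follows by induction. $\blacksquare$

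### B. Games in Which Almost All Requests Can Be Saved

The expected number of requests behaves very differently. Let

$$\phi(s)=s^n(1-s)^n,\qquad \beta_n=\frac{\int_0^1(\phi^{(n)})^2ds}{\int_0^1\phi^2\,ds}.$$

**Theorem 1.** For all integers $n,N\ge1$ and all $T\ge N$, there is a game of dimension $n$ and horizon $T$ with the following properties.

- It satisfies Assumption 1, and its matrices are bounded in norm by a constant depending only on $n$.
- $N_{\min}\ge N$.
- Poisson requests with the controller (6) are secure, with
$$\mathbb E\nu=4\beta_n\,\frac{N^{2n}}{T^{2n-1}} .$$

*Proof:* Let $A$ be the companion matrix of $(s+1)^n$, and let $C$ be the last coordinate vector. Then $\dot e=Ae+Cv$ means

$$e=(y,y',\dots,y^{(n-1)}),\qquad v=(\partial+1)^ny,\qquad \partial=d/dt .$$

Put $\varepsilon=2\beta_n(N/T)^{2n}$ and $\delta=1/(4\|A\|)\le1/4$. Define

$$Q_0=\operatorname{diag}\Big(\tbinom n0,\dots,\tbinom n{n-1}\Big),\qquad Q=Q_0+\operatorname{diag}(\varepsilon,0,\dots,0),\qquad Q_f=\delta I,$$

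$$BB^\top=CC^\top+\delta^{-2}\big(Q+\delta(A+A^\top)\big).$$

Since $Q+\delta(A+A^\top)\succeq\frac12I$, such a $B$ exists and Assumption 1 holds. The matrices are bounded as claimed because $\varepsilon\le2\beta_n$. The solution of (4) is $P\equiv\delta I$.

To compute the gain, define

$$U_m=\sum_{j=0}^m\tbinom mj\big(\partial^j(\partial+1)^{n-m}y\big)^2\quad(0\le m\le n),$$

$$Z_m=\sum_{j=0}^m\tbinom mj\big(\partial^j(\partial+1)^{n-m-1}y\big)^2\quad(0\le m<n).$$

The identity $(f'+f)^2=f'^2+f^2+(f^2)'$ and Pascal's rule give $U_m=U_{m+1}+\dot Z_m$. Here $U_0=v^2$ and $U_n=\|e\|_{Q_0}^2+(y^{(n)})^2$.

The sum $\sum_mZ_m$ is a quadratic form $\|e\|_Z^2$. We have $Z\succeq I$ because $Z_{n-1}\ge\|e\|^2$. So (8) becomes

$$\Gamma_{a,t}(w)=\int_a^t\big(\varepsilon y^2-(y^{(n)})^2\big)\,ds-\|e(t)\|^2_{Z-\delta I}.\tag{10}$$

Let $h=T/N$ and $y(t)=\phi((t-a)/h)$. Then $e(a)=e(a+h)=0$ and

$$\Gamma_{a,a+h}=h\,(\varepsilon-\beta_nh^{-2n})\int_0^1\phi^2\,ds>0 .$$

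Thus every interval of length at least $T/N$ is unsafe, and $N_{\min}\ge N$.

Now let the requests form a Poisson process of rate $\lambda=2\varepsilon$. Given $t_i=a$, the time $\tau=t_{i+1}$ has density $\lambda\exp(-\lambda(t-a))$ on $(a,T)$. By (10), every deterministic deviation satisfies

$$\mathbb E\,\Gamma_{a,\tau}\le\mathbb E\Big[\varepsilon\int_a^\tau y^2dt-\tfrac12y(\tau)^2\Big]\le\Big(\varepsilon-\frac\lambda2\Big)\int_a^T\exp(-\lambda(t-a))\,y^2\,dt=0 .$$

Lemma 1 shows that the strategy is secure, and $\mathbb E\nu=\lambda T$. $\blacksquare$

For $n=1$, the game has $A=-1$, $C=1$, $Q=1+\varepsilon$, $Q_f=1/4$ and $B^2=9+16\varepsilon$, and $\beta_1=10$. Take $T=N^3$. Every secure deterministic pursuer then makes at least $N$ requests against $w=0$. The Poisson pursuer makes none with probability at least $1-40/N$.

The construction borrows the idea of a maximally flat response from Butterworth [9]. At $\varepsilon=0$, the squared gain from $v$ to $Q^{1/2}e$ at frequency $\omega$ is $1-\omega^{2n}/(1+\omega^2)^n$. A slow deviation therefore earns very little if completed, and loses much more if interrupted.

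### C. The Matching Lower Bound

**Theorem 2.** Consider any game of dimension $n$ satisfying Assumption 1. Let $k\ge1$ be an integer with $20n^2k\le N_{\min}$. Then every bounded pursuer strategy satisfies

$$\mathbb E\nu\ \ge\ \frac{k}{340\,n^3}\Big(1+\frac{LT}{2k}\Big)^{1-2n}$$

against the evader $w=0$.

One unsafe interval gives no quantitative bound, because its gain may be arbitrarily small. We instead combine $n+1$ unsafe intervals into a deviation whose error returns to zero. By (8), its final gain does not involve $P$. The next two lemmas show that, when requests are rare, such a deviation loses a definite fraction of its largest intermediate loss.

In these two lemmas, $\dot e=Ae+Cv$ with $e(0)=0$, and

$$q_t(v)=\int_0^t\big(\|v\|^2-\|e\|_Q^2\big)\,ds,\qquad K=4n+1,\qquad h=\ell/K,$$

where $\ell>0$. The matrices $A$, $C$ and $Q\succeq0$ are arbitrary.

**Lemma 4.** Suppose that $q_\ell(v)\ge0$ for all $v$, and let $\Lambda\ge\max\{1,L\ell\}$. Then every $v$ with $e(h)=0$ satisfies

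$$q_t(v)\le17n^2\Lambda^{2n-1}\,q_h(v),\qquad 0\le t\le h .$$

*Proof:* If $C=0$ or $Q=0$, then $q_t$ is nonnegative and nondecreasing, and there is nothing to prove. Otherwise, rescale time so that $\ell=\Lambda\ge1$ and $L\le1$. This multiplies $q$ by a constant. Then multiply the state by a scalar so that $\|C\|^2=\|Q\|$. Now $\|Q\|\le1$, and

$$H=\begin{bmatrix}A&CC^\top\\-Q&-A^\top\end{bmatrix}$$

satisfies $\|H\|\le L\le1$. For a real frequency $\omega$, write

$$D=Q^{1/2},\qquad R=(\mathrm i\omega I-A)^{-1},\qquad G=DRC,\qquad \Phi=I-G^*G .$$

*Step 1: choice of a Fourier basis.* Call $\omega\in\frac{2\pi}{\ell}\mathbb Z$ exceptional if one of the following holds:

(a) $\mathrm i\omega$ is an eigenvalue of $A$;

(b) $|\omega-\operatorname{Im}\eta|<\pi/\ell$ for some eigenvalue $\eta$ of $H$;

(c) $R$ exists and $\|G\|>1$.

At most $n$ frequencies satisfy (a), and at most $2n$ satisfy (b).

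Suppose that $n+1$ frequencies $\omega_j$ satisfy (c). Choose unit vectors $u_j$ with $\|G_ju_j\|>1$, and scalars $c_j$, not all zero, with $\sum_jc_jR_jCu_j=0$. The input $v=\sum_jc_ju_j\exp(\mathrm i\omega_jt)$ produces the state $\sum_jc_jR_jCu_j\exp(\mathrm i\omega_jt)$, which starts at zero. Orthogonality gives

$$q_\ell(v)=\ell\sum_j|c_j|^2\big(1-\|G_ju_j\|^2\big)<0 .$$

The real or the imaginary part of $v$ then contradicts the hypothesis.

So there are at most $4n$ exceptional frequencies. The lattice $\frac{2\pi}\ell\mathbb Z$ is the union of $K=4n+1$ cosets of $\frac{2\pi}h\mathbb Z$. Some coset $\Omega$ therefore contains no exceptional frequency. The functions $\exp(\mathrm i\omega t)$, $\omega\in\Omega$, form an orthogonal basis of $L^2[0,h]$.

*Step 2: a resolvent sum.* For $\omega\in\Omega$ we have $\Phi\succeq0$. If $\Phi u=0$ with $u\ne0$, then $(RCu,\ R^*DGu)$ is an eigenvector of $H$ with eigenvalue $\mathrm i\omega$. This is the standard correspondence of [10], and (b) rules it out. Hence $\Phi\succ0$.

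Block elimination shows that the off-diagonal blocks of $X=(\mathrm i\omega I-H)^{-1}$ are

$$X_{12}=-RC\,\Phi^{-1}C^\top R^*,\qquad X_{21}=R^*D(I-GG^*)^{-1}DR .$$

Let $\rho_\omega=\max\{\|X_{12}\|,\|X_{21}\|\}$. For $|\omega|\le2$,

$$\rho_\omega\le\frac{\|\mathrm i\omega I-H\|^{2n-1}}{|\det(\mathrm i\omega I-H)|}\le3^{2n-1}\sum_\eta|\omega-\operatorname{Im}\eta|^{-2n},$$

where $\eta$ runs over the $2n$ eigenvalues of $H$. On either side of $\operatorname{Im}\eta$, the successive points of $\Omega$ are at distances at least $\pi/\ell,\ 3\pi/\ell,\ 5\pi/\ell,\dots$ So these frequencies contribute at most

$$3^{2n-1}\cdot2n\cdot2\cdot\frac{\pi^2}8\Big(\frac\ell\pi\Big)^{2n}\le\frac53\,n\,\ell^{2n}$$

to $\sum\rho_\omega$.

For $|\omega|>2$, the identity $X=(\mathrm i\omega)^{-1}(I+HX)$ and the bound $\|X\|\le2/|\omega|$ give $\rho_\omega\le2/\omega^2$. By comparison with an integral, these frequencies contribute at most $1+\ell/\pi\le\frac43\ell^{2n}$. Altogether,

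$$\sum_{\omega\in\Omega}\rho_\omega\le3n\,\ell^{2n}.\tag{11}$$

*Step 3: state and costate.* Expand $v=\sum_\Omega v_\omega\exp(\mathrm i\omega t)$ on $[0,h]$. Since $e(0)=e(h)=0$, integration by parts shows that $e$ has coefficients $e_\omega=RCv_\omega$. Thus

$$q:=q_h(v)=h\sum_\Omega d_\omega,\qquad d_\omega=v_\omega^*\Phi v_\omega\ge0 .$$

Put $\xi_\omega=R^*DGv_\omega$. The formulas for $X_{12}$ and $X_{21}$, together with $G\Phi^{-1}G^*\preceq(I-GG^*)^{-1}$, give

$$\|e_\omega\|^2\le\rho_\omega d_\omega,\qquad\|\xi_\omega\|^2\le\rho_\omega d_\omega .$$

By (11) and the Cauchy–Schwarz inequality, the series for $e$ and for $\xi=\sum_\Omega\xi_\omega\exp(\mathrm i\omega t)$ converge absolutely, and

$$\|e(t)\|^2,\ \|\xi(t)\|^2\le3n\ell^{2n}q/h=3nK\ell^{2n-1}q .$$

Since $\mathrm i\omega\xi_\omega=-A^\top\xi_\omega-Qe_\omega$, we also have $\dot\xi=-A^\top\xi-Qe$.

The residual $r=v-C^\top\xi$ has coefficients $\Phi v_\omega$. As $0\prec\Phi\preceq I$, this gives $\|r\|_{L^2}^2\le q$. Moreover,

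$$\|v\|_{L^2}^2\le q+h\sup_t\|e(t)\|^2\le4n\ell^{2n}q .$$

Finally, $\frac d{dt}(e^\top\xi)=\|v\|^2-\|e\|_Q^2-v^\top r$. Therefore

$$q_t(v)=e(t)^\top\xi(t)+\int_0^tv^\top r\,ds\le\big(3nK\ell^{2n-1}+2\sqrt n\,\ell^n\big)q\le17n^2\ell^{2n-1}q .\qquad\blacksquare$$

A random schedule yields the hypothesis of Lemma 4 only with a weight, namely the probability that no request has yet occurred. The next lemma allows such a weight. From now on,

$$\kappa=17n^2(1+L\ell)^{2n-1}.$$

**Lemma 5.** Let $0\le p\le1/\kappa$, and let $\sigma:[0,2\ell)\to[1-p,1]$ be measurable. Suppose that $\int_0^{2\ell}\sigma(t)\,dq_t(v)\ge0$ for all $v$. If $h'\le h$ and $e(h')=0$, then

$$q_t(v)\le2\kappa\,q_{h'}(v),\qquad0\le t\le h' .$$

*Proof:* Take any input $v$ and any $s,t\in[0,\ell]$. Delay $v$ by $s$, and switch it off at time $s+t$. The integrand is nonpositive afterwards, so the hypothesis gives $\int_0^t\sigma(u+s)\,dq_u(v)\ge0$. Averaging over $s$ yields

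$$f(t):=\int_0^t\bar\sigma(u)\,dq_u(v)\ge0,\qquad\bar\sigma(u)=\frac1\ell\int_u^{u+\ell}\sigma(s)\,ds .$$

Let $\lambda=2p/\ell$. The function $\bar\sigma\ge1/2$ is Lipschitz, and $\bar\sigma'\ge-p/\ell\ge-\lambda\bar\sigma$ almost everywhere. Hence $g(u)=\exp(-\lambda u)/\bar\sigma(u)$ is positive and nonincreasing, and

$$\tilde q_t:=\int_0^t\exp(-\lambda u)\,dq_u(v)=g(t)f(t)-\int_0^tf\,dg\ \ge0 .$$

The quantity $\tilde q_t$ is the form $q_t$ of the system $(A-\frac\lambda2I,C,Q)$, evaluated at the input $\exp(-\lambda u/2)v(u)$. Lemma 4 applies to that system with $\Lambda=1+L\ell$.

Now let $e(h')=0$. Extending $v$ by zero, we may assume $h'=h$. Lemma 4 gives $0\le\tilde q_t\le\kappa\tilde q_h$ on $[0,h]$. Insert these bounds in

$$q_t=\exp(\lambda t)\tilde q_t-\lambda\int_0^t\exp(\lambda u)\tilde q_u\,du .$$

We obtain

$$q_t\le\kappa\exp(\lambda h)\tilde q_h,\qquad q_h\ge(1-\lambda h\kappa)\exp(\lambda h)\tilde q_h .$$

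Since $\lambda h\kappa=2p\kappa/K\le2/5$, the lemma follows. $\blacksquare$

We now return to the game.

**Lemma 6.** Let $[a,b]$ have length $2\ell$ and contain $20n^2$ unsafe intervals with disjoint interiors. Under any bounded strategy, the probability $p$ of a request in $(a,b)$ is at least $1/(20n\kappa)$.

*Proof:* Suppose that $p<1/(20n\kappa)$. Then $p\le1/\kappa$ and $p\le1/(16(n+1))$. Let $\tau$ be as in Lemma 2, and write $\Gamma_t=\Gamma_{a,t}$.

By Lemma 2, (8) and $P\succeq0$, every deterministic $v$ satisfies

$$\int_a^b\mathbb P(\tau>t)\big(\|v\|^2-\|e\|_Q^2\big)\,dt\ge0 .$$

So Lemma 5 applies. Its conclusion concerns a time-invariant system and may be used from any starting time.

Lemma 2, applied on $[a,t]$, also shows that the quadratic form

$$[w]_t^2:=-\mathbb E\,\Gamma_{\min(\tau,t)}(w)$$

is nonnegative for each $t\in[a,b]$. Thus $[\,\cdot\,]_t$ is a seminorm.

*Step 1: one deviation per interval.* Since $2K(n+1)\le20n^2$, we can form $2K$ groups of $n+1$ successive unsafe intervals. One group $[a_0,b_0],\dots,[a_n,b_n]$ satisfies $b_n-a_0\le\ell/K=h$.

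For each $i$, take a deviation supported in $[a_i,b_i]$ with positive gain at $b_i$. By (9), its gain is negative just after its support begins. Switch it off at the infimum of the times at which its gain is positive. Rescale it so that its minimum gain is $-1$, and call the result $w_i$. Then:

- $\Gamma_t(w_i)\ge-1$ for all $t$, and $\Gamma_t(w_i)\ge0$ for $t\notin(a_i,b_i)$;
- for some $r_i\in(a_i,b_i)$, we have $\Gamma_{r_i}(w_i)=-1$ and $\Gamma_t(w_i)\le0$ for $t\le r_i$.

Let $p_i=\mathbb P(a_i<\tau<b_i)$, so that $\sum_ip_i\le p$. The two properties imply

$$[w_i]_t^2\le p_i\quad\text{for }t\notin(a_i,b_i),\qquad[w_i]_{r_i}^2\ge1-p.\tag{12}$$

*Step 2: a combination that returns to zero.* The $n+1$ errors at time $b_n$ are linearly dependent. So there is $w=\sum_ic_iw_i$ with $\sum_ic_i^2=1$ and $e(b_n)=0$. Define

$$q=-\Gamma_{b_n}(w),\qquad m=\max_{a\le t\le b_n}\big(-\Gamma_t(w)\big),\qquad g=\max_{a\le t\le b_n}\Gamma_t(w).$$

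Both $m$ and $g$ are nonnegative. By (8), $P\succeq0$, and Lemma 5 on $[a_0,b_n]$,

$$m\le2\kappa q.\tag{13}$$

In particular, $q\ge0$.

*Step 3: the intermediate loss is large.* Choose $j$ with $c_j^2\ge1/(n+1)$. The triangle inequality, (12) and the Cauchy–Schwarz inequality give

$$\sqrt m\ge[w]_{r_j}\ge\sqrt{\frac{1-p}{n+1}}-\sqrt p\ge\frac1{\sqrt{2(n+1)}}.\tag{14}$$

*Step 4: the final loss is small.* At a time $t$ where the maximum $g$ is attained,

$$0\le[w]_t^2\le-(1-p)g+pm,$$

so $g\le m$. By (12), $[w]_{b_n}\le\sum_i|c_i|\sqrt{p_i}\le\sqrt p$. Consequently

$$p\ge[w]_{b_n}^2\ge(1-p)q-pg,$$

which gives $q\le2p(1+m)$.

Combining this bound with (13) and (14), we find

$$p\ge\frac1{4\kappa}\cdot\frac m{1+m}\ge\frac1{4\kappa(2n+3)}\ge\frac1{20n\kappa},$$

a contradiction. $\blacksquare$

*Proof of Theorem 2:* By Lemma 3, $[0,T]$ contains $k$ blocks with disjoint interiors, each holding $20n^2$ unsafe intervals. Their lengths $2\ell_j$ sum to at most $T$. Lemma 6 and Jensen's inequality give

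$$\mathbb E\nu\ge\frac1{340n^3}\sum_{j=1}^k(1+L\ell_j)^{1-2n}\ge\frac k{340n^3}\Big(1+\frac{LT}{2k}\Big)^{1-2n}.\qquad\blacksquare$$

Theorems 1 and 2 together determine the largest possible saving.

**Corollary 2.** Let $F_n(N,\Theta)$ be the infimum of $\bar N$ over the games of dimension $n$ that satisfy Assumption 1, $N_{\min}\ge N$ and $LT\le\Theta$. There are constants $c_n,C_n>0$ such that, for all integers $N\ge20n^2$ and all $\Theta\ge0$,

$$c_n\,N\Big(1+\frac\Theta N\Big)^{1-2n}\le F_n(N,\Theta)\le C_n\,N\Big(1+\frac\Theta N\Big)^{1-2n}.$$

*Proof:* For the lower bound, apply Theorem 2 with $k=\lfloor N/(20n^2)\rfloor\ge N/(40n^2)$.

For the upper bound, let $L_n\ge1$ bound $L$ over the games of Theorem 1. If $\Theta\ge L_nN$, use that theorem with $T=\Theta/L_n$.

If $\Theta<L_nN$, it is enough to show that $F_n(N,\Theta)\le3N$. Take $T=3N$, $A=Q=0$, $C=Q_f=I$ and $BB^\top=(1+1/T)I$. Then $L=0$ and $P=(2-t/T)^{-1}I$. By (8), intervals of length at most $1$ are safe, and intervals of length at least $3$ are unsafe. Hence $N_{\min}\ge N$ and $\bar N\le N_{\min}\le3N$. $\blacksquare$

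### D. Games without a Running State Cost

The games of Theorem 1 have $Q\ne0$. In a fixed dimension, this is necessary for replacing arbitrarily many requests by a bounded expected number.

**Theorem 3.** If Assumption 1 holds and $Q=0$, then every bounded strategy satisfies

$$\mathbb E\nu\ge\tfrac12\big\lfloor N_{\min}/(2n)\big\rfloor$$

against the evader $w=0$.

*Proof:* Let $[a,b]$ contain $2n$ unsafe intervals $[a_i,b_i]$ with disjoint interiors. By (8), there are inputs $v_i$ of unit $L^2$ norm, supported in $[a_i,b_i]$, with $\|e_i(b_i)\|^2_{P(b_i)}>1$. For $t>b_i$, (4) gives

$$\frac d{dt}\|e_i\|_P^2=e_i^\top P(BB^\top-CC^\top)Pe_i\ge0 .$$

So the $n\times2n$ matrix with columns $P(b)^{1/2}e_i(b)$ has squared Frobenius norm greater than $2n$. Its largest squared singular value therefore exceeds $2$.

The $v_i$ are orthonormal. Hence some unit-norm combination of them has $\Gamma_{a,b}>1$, while $\Gamma_{a,t}\ge-1$ for all $t$. By Lemma 2, a request occurs in $(a,b)$ with probability at least $1/2$. Lemma 3 supplies $\lfloor N_{\min}/(2n)\rfloor$ such blocks with disjoint interiors. $\blacksquare$

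### E. Example 1 Revisited

Randomization already helps in the example of [1], and there the optimum can be found exactly. Let $t_*=3-\sqrt2$ and

$$\sigma(t)=\begin{cases}1,&0\le t<1,\\[2pt] 2^{-1/2}\big(\frac{3-t}2\big)^{3+2\sqrt2},&1\le t\le t_*,\\[2pt] 2^{-2-\sqrt2},&t_*<t<2 .\end{cases}$$

**Theorem 4.** In Example 1, $\bar N=1-2^{-2-\sqrt2}$. The optimum is attained by the controller (6) with at most one request, whose time satisfies $\mathbb P(t_1>t)=\sigma(t)$ for $t<2$.

*Proof:* Regard $P=1/(3-t)$ as a scalar, and define

$$M(t)=\begin{cases}t^{-1}-P,&0<t<1,\\ \sqrt2\,P,&1\le t\le t_*,\\ (t-1)^{-1}-P,&t_*<t\le2 .\end{cases}$$

Direct substitution shows that $\sigma M$ is continuous, $M(t_*)=1$ and $M(2)=0$. On each of the three pieces,

$$(\sigma M)'+\sigma\,(2PM+2P^2+M^2)=0 .$$

Since $\dot e=Pe+w$, it follows that

$$\frac d{dt}\big(\sigma M\|e\|^2\big)+\sigma\big(2P^2\|e\|^2-\|w\|^2\big)=-\sigma\|w-Me\|^2.\tag{15}$$

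*Upper bound.* Integrate (15) over $(0,2)$. The boundary terms vanish, because $M(2)=0$ and $\|e(t)\|^2=o(t)$ as $t\to0$. This gives $\mathbb E\,\Gamma_{0,t_1}(w)\le0$. Since $t_1\ge1$, the remaining interval $[t_1,2]$ is safe. The strategy is secure by Lemma 1, and $\mathbb E\nu=1-2^{-2-\sqrt2}$.

*Lower bound.* Fix a bounded strategy, and put $\pi_0=\mathbb P(\nu=0)$ and $\pi_2=\mathbb P(\nu\ge2)$. We use two deviations, both along one coordinate axis.

The first is $w=Me$, with $e(t)=t$ on $[0,1]$. Its gain behaves as follows.

- On $[0,1]$, $\Gamma_{0,t}=t^2/(3-t)-t$. This function is convex, so it lies above its tangent at $t=1$, which is $-\frac12-\frac14(1-t)$.
- On $[1,t_*]$, we have $w^2=2P^2e^2$, so the gain stays at $-\frac12$. Here $e=(2/(3-t))^{1+\sqrt2}$, so $e(t_*)^2=2^{1+\sqrt2}$.
- On $[t_*,2]$, we have $0\le M\le\sqrt2P$, so the gain is nondecreasing. By (15), it rises by $M(t_*)e(t_*)^2=2^{1+\sqrt2}$.

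Lemma 2 therefore gives

$$2^{1+\sqrt2}\,\pi_0\le\tfrac12+\tfrac14\,\mathbb E(1-t_1)_+.\tag{16}$$

The second deviation starts at $t_1$. It has $v\equiv(2-t_1)^{-1/2}$ if $t_1<1$, and it is zero otherwise. By (8), its gain is always at least $-1$, and it equals $(1-t_1)_+$ if no second request occurs. So its gain is at least $(1-t_1)_+-2\cdot\mathbf 1_{\{\nu\ge2\}}$. Lemma 2 yields $\mathbb E(1-t_1)_+\le2\pi_2$.

Substituting in (16) gives $\pi_0\le2^{-2-\sqrt2}(1+\pi_2)$. Hence

$$\mathbb E\nu\ge1-\pi_0+\pi_2\ge1-2^{-2-\sqrt2}.\qquad\blacksquare$$

In the original time units of [1], the optimal pursuer requests at time $1/2$ with probability $1-1/\sqrt2$. Otherwise it may still request up to time $(3-\sqrt2)/2\approx0.793$, which is past the deterministic deadline $3/4$. With probability about $0.094$, it never communicates.

## V. Conclusion and Discussions

The escape-time count $N_{\min}$ of [1] remains optimal as a hard budget, even for randomized and adaptive pursuers. As an expected cost, it can be reduced by an unbounded factor. For $N_{\min}\ge20n^2$, the largest possible reduction is governed by the normalized horizon and the exponent $2n-1$. Poisson requests in a maximally flat game attain this exponent.

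The saving relies on judging the payoff in expectation. An evader that deviates may exceed $V$ in an individual play, although it cannot do so on average. The lower bounds rely on the information structure of [1], in which the pursuer initiates the requests and the evader observes them.

Several questions remain open. We have not optimized the constants or the threshold $20n^2$. Corollary 2 is an extremal statement, and it does not determine $\bar N$ for an individual game. Theorem 4 suggests that optimal request laws may combine atoms with continuous parts, and a general method for computing them would be useful.
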